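\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{a4wide}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\eins}{{\mathbf 1}}
\newcommand{\rhol}{\underline{\rho}}
\newcommand{\Psib}{\overline{\Psi}}

\begin{document}
\pagestyle{plain}

\title{A sharp delay bound for unimodal kernel charts with dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steland (2005) computed the asymptotic normed delay $\rho_0$ with which a kernel
control chart detects a pattern in the mean of a mixing time series. We determine
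how far this delay can be lowered, throughout his class of error processes, by
stopping rules which obey every non-increasing bound on the false-alarm rate of
the chart up to a constant factor. The kernel is a symmetric unimodal Lipschitz
density, the threshold is fixed, and patterns are non-negative and piecewise
Lipschitz. For each such chart we construct a single stationary mixing error
process under which, for every pattern, none of these rules beats the delay given
by the same kernel and threshold with the best bandwidth not smaller than the
original one. The errors can be taken standard normal and $p$-wise independent
for any given $p$. Alternatively, they can mix at any prescribed rate. Unless the
threshold is met tangentially, the bound is sharp. It equals $\rho_0$ for all
patterns if and only if the one-sided kernel is self-decomposable. This holds for
the Laplace and Cauchy kernels and fails for the Gaussian kernel and all kernels
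with compact support. For strictly increasing patterns, each of the kernels
considered is optimal for suitable errors, and is then essentially the only
optimal kernel.
\end{abstract}

\maketitle

\section*{Introduction}

A monitoring scheme should give a signal soon after the mean of a time series has
left its target, and seldom before. Often the mean does not jump but follows a
pattern, as when a tool wears out or a reaction gets under way, and often the
observations are serially dependent in a manner which is hard to model. Kernel
control charts are attractive in this situation. They signal as soon as a weighted
average of the past leaves an interval, and they require no likelihood. This
article asks how much faster any other rule can be.

We work in the model of Steland (2005). One observes
$$
  Y_n=\eins(n\ge q)\,m_0([n-q]/h)+\epsilon_n,\qquad n\in\N,
$$
where $q$ is the change-point, $m_0\ge0$ is a piecewise Lipschitz pattern, and
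$h\to\infty$. The errors are stationary, centered and strongly mixing, and they
satisfy Cram\'er's condition. The chart with kernel $K$, bandwidth $h$ and
threshold $c$ stops when $|\sum_{i\le n}K_h(n-i)Y_i|$ first exceeds $c$, where
$K_h(z)=K(z/h)/h$. Extending a result of Brodsky and Darkhovsky (1993) on jumps,
Steland identified the limit of its delay, divided by $h$, as
$$
  \rho_0=\inf\Bigl\{t:\int_0^tK(t-s)m_0(s)\,ds\ge c\Bigr\}.
$$
He went on to minimize $\rho_0$ over $K$ with $c$ held fixed, and proposed the
time-reversed pattern as the optimal kernel. That comparison is confined to kernel
charts and does not take their false-alarm rates into account.

Lower bounds for all stopping rules under a false-alarm constraint go back to
Lorden (1971) for independent observations; see also Pollak (1985) and Moustakides
(1986). Lai (1998) and Pergamenchtchikov and Tartakovsky (2018) treat dependent
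data, and Liang, Tartakovsky and Veeravalli (2023) allow the post-change law to
vary in time. In these works the log-likelihood ratio is assumed to obey a law of
large numbers, and the bound is attained by procedures built from it. Minimax
results over classes of independent observations are given by Unnikrishnan,
Veeravalli and Meyn (2011). For mixing processes, Chen, Gupta, Sun and Shroff
(2024) bound the run length and the delay of a particular nonparametric CUSUM
procedure. None of these results decides whether a given kernel chart can be
beaten throughout a class of errors defined by mixing and moment conditions, and
we know of no earlier work that does.

We settle this question for unimodal kernels. Call a rule \emph{safe} if it obeys,
up to a constant factor, every bound on the false-alarm rate of the chart which is
non-increasing in $h$. One safe modification is obvious: keep $K$ and $c$, and
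watch a larger bandwidth $\lambda h$ as well. It leads to the normed delay
$$
  \rhol=\inf\Bigl\{t:\sup_{\lambda\ge1}\int_0^tK_\lambda(t-s)m_0(s)\,ds\ge c\Bigr\},
$$
provided the level $c$ is crossed and not merely touched. Our main result is that
nothing better can be guaranteed. Given $K$ and $c$, we construct one error process
for which no safe rule has a normed delay below $\rhol$ for any pattern, even if
the rule knows the pattern and the law of the errors. Any $p$ of these errors are
independent and standard normal, where $p$ is prescribed. A second construction
gives errors which mix as fast as one likes. So the obstruction is removed neither
by fixing the marginal law and the covariances nor by strengthening the mixing rate.

Two consequences concern the choice of the kernel. First, $\rhol=\rho_0$ holds for
all patterns exactly when the density $2K\eins_{[0,\infty)}$ is self-decomposable
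in the sense of L\'evy. Such a chart, for instance the EWMA chart, is first-order
optimal for all patterns at once under suitable errors. Every other chart with a
unimodal kernel has a safe improvement which works for all error processes. Second,
for strictly increasing patterns every unimodal kernel is optimal for suitable
errors, and every other kernel which attains the same delay safely is proportional
to it on $[0,\rho_0]$. Hence, once false alarms are counted, the optimal kernel is
not determined by the pattern, the marginal law and the covariances of the errors.

Several ingredients are borrowed. The passage from a change of measure to a delay
bound follows Lai (1998). Stationary sequences which are tuplewise independent but
behave badly over long stretches were constructed by Janson (1988) and Bradley and
Pruss (2009). We restore $p$-wise independence by subtracting the low-order terms of
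a Hoeffding decomposition, in the spirit of Alon, Goldreich and Mansour (2003). The
requirement that a coarse smoothing be an average of a fine one is familiar in
scale-space theory, see Lindeberg (1994) and Fagerstr\"om (2005), and Steinerberger
(2019) discusses a related characterization of exponential weights. There such
properties are axioms, whereas here self-decomposability results from optimality.

Section~\ref{Setting} fixes the assumptions and the class of competing rules.
Section~\ref{Lower} contains the two constructions and shows that the bound is
sharp. The consequences for kernels are derived in Section~\ref{Kernels}, and
Section~\ref{Examples} applies them to some standard kernels and patterns.

\section{Kernel charts, competing rules and assumptions}
\label{Setting}

Let $\calK$ be the class of symmetric Lipschitz probability densities on $\R$, and
let $\calK_u$ consist of those which are non-increasing on $[0,\infty)$. Throughout,
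$K\in\calK_u$ and $c>0$ are fixed. For real $h\ge1$ put
$$
  \widehat m_{nh}=\sum_{i=1}^nK_h(n-i)Y_i,\qquad
  N_h=\inf\{n\in\N:|\widehat m_{nh}|>c\}.
$$
We shall often use that $\sum_{i\ge0}K_h(i)\le K(0)/h+1/2\le1$ for large $h$.

The class $\calE$ of error processes is that of Steland (2005, Th.~2.2). It consists
of the strictly stationary centered sequences with $Ee^{c_1|\epsilon_1|}<\infty$ for
some $c_1>0$ and $\sum_kk^4\alpha(k)<\infty$, where
$$
  \alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:
  A\in\sigma(\epsilon_t,t\le0),\ B\in\sigma(\epsilon_t,t\ge k)\}.
$$
A \emph{pattern} is a function $m_0:[0,\infty)\to[0,\infty)$ such that every bounded
interval splits into finitely many intervals on which $m_0$ is Lipschitz. We write
$P_0$ and $E_0$ if $Y_n=\epsilon_n$ for all $n$, and $P_q$ if
$Y_n=\eins(n\ge q)m_0([n-q]/h)+\epsilon_n$ with $q\in\N$.

A \emph{procedure} is a family $(M_h)_{h\ge1}$ of stopping times of the observations
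with values in $\N\cup\{\infty\}$. The rule $M_h$ is applied to the alternative with
time scale $h$, and its normed delay is $(M_h-q)^+/h$. Its false-alarm rate is
$$
  \pi(M_h)=\sup_{n\in\N}P_0(M_h\le n)/n .
$$
Summing $P_0(M_h>n)\ge1-n\pi(M_h)$ shows that the in-control average run length
satisfies $E_0M_h\ge1/(2\pi(M_h))$.

\begin{definition}
Let $\pi_h^*=\sup_{h'\ge h}\pi(N_{h'})$ be the least non-increasing bound on the
false-alarm rate of the chart. A procedure is \emph{safe} for a given error process
if $\pi(M_h)=O(\pi_h^*)$ as $h\to\infty$.
\end{definition}

Note that $\pi_h^*=\pi(N_h)$ if the latter is non-increasing, and that in any case
$\pi_h^*\le2\pi(N_h)$ for arbitrarily large $h$.

For $\lambda>0$ and $t\ge0$ define
$$
  \Psi_\lambda(t)=\int_0^tK_\lambda(t-s)m_0(s)\,ds,\qquad
  \Psib(t)=\sup_{\lambda\ge1}\Psi_\lambda(t).
$$
We write $\Psi^g_\lambda$ and $\Psib^g$ if $m_0$ is replaced by another function $g$.
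The map $(\lambda,t)\mapsto\Psi_\lambda(t)$ is continuous and bounded by
$K(0)\lambda^{-1}\int_0^tm_0$. Hence the supremum is attained and $\Psib$ is
continuous. With $\inf\emptyset=\infty$, let
$$
  \rho_0=\inf\{t:\Psi_1(t)\ge c\},\qquad \rhol=\inf\{t:\Psib(t)\ge c\},
$$
so that $0<\rhol\le\rho_0$. The pattern is \emph{regular} if
$\rhol=\inf\{t:\Psib(t)>c\}$. A given pattern is regular for all but countably many
$c$, because the open intervals between these two infima are disjoint for different $c$.

The following lemma collects the elementary approximations that we need.

\begin{lemma}
\label{Fluid}
Let $m_0$ be a pattern and $\lambda_0,R>0$.
\begin{itemize}
\item[(i)] Uniformly in $\lambda\ge\lambda_0$ and $0\le n\le Rh$,
$$
  \sum_{i=0}^nK_{\lambda h}(n-i)m_0(i/h)=\Psi_\lambda(n/h)+O(1/h).
$$
If $m_0$ has bounded support, this is uniform in all $n\ge0$.
\item[(ii)] For real numbers $x_i$ and $1\le l\le n$,
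$$
  \Bigl|\sum_{i=l}^nK_h(n-i)x_i\Bigr|\le\frac{2K(0)}h\max_{i\le n}|x_1+\dots+x_i|.
$$
\item[(iii)] For errors in $\calE$ and a fixed change-point $q$, almost surely
$$
  \sup_{\lambda\ge1}\ \max_{n\le q+Rh}
  \bigl|\widehat m_{n,\lambda h}-\Psi_\lambda([n-q]^+/h)\bigr|\to0 .
$$
Restricted to $\lambda=1$, this holds for every kernel in $\calK$.
\end{itemize}
\end{lemma}

\begin{proof}
The sum in (i) is a Riemann sum of mesh $1/h$ for $s\mapsto K_\lambda(n/h-s)m_0(s)$,
whose supremum and total variation on $[0,n/h]$ are bounded uniformly in the stated
ranges. Assertion (ii) is summation by parts with monotone weights. The ergodic
theorem gives $\max_{i\le n}|\epsilon_1+\dots+\epsilon_i|=o(n)$ a.s., so (iii) follows
from (i) and (ii). For a general kernel in $\calK$ and $n\le q+Rh$, the weights have
supremum and total variation $O(1/h)$, and the same argument applies.
\end{proof}

\section{Lower bounds for the normed delay}
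\label{Lower}

Our errors will contain rare stretches, at every scale $j$, which can imitate any
pattern that the charts with bandwidths $h\ge j$ overlook. We first describe these
stretches and a stationary way of joining them.

Let $j_0$ be a large integer. For integers $j\ge j_0$ put $n_j=\lceil j\log j\rceil$
and $\delta_j=1/\log j$. Let $A_j$ be the set of all $x\in[-\log j,\log j]^{n_j}$ with
\begin{equation}
\label{DefA}
  \Bigl|\sum_{i=l}^nK_h(n-i)x_i\Bigr|\le c-\delta_j
  \qquad\text{for all $h\ge j$ and $1\le l\le n<\infty$},
\end{equation}
where $x_i=0$ for $i>n_j$. This set is compact and symmetric. We take $j_0$ so large
that $\delta_j\le\min\{1,c/2\}$ and $[-c/2,c/2]^{n_j}\subset A_j$ for $j\ge j_0$.

\begin{lemma}
\label{Fit}
Let $m_0$ be a pattern, $0<r<\rhol$ and $g=m_0\eins_{[0,r]}$. There are
$\lambda_0\in(0,1)$ and $\eta>0$ such that for all large $h$
$$
  \sum_{i=0}^nK_{h'}(n-i)g(i/h)\le c-\eta\qquad(h'\ge\lambda_0h,\ n\ge0).
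$$
\end{lemma}

\begin{proof}
We have $\Psi_\lambda^g(t)=\Psi_\lambda(t)$ for $t\le r$, and
$\Psi_\lambda^g(t)\le\Psi_\lambda(r)$ for $t>r$ since $K$ is unimodal. Thus
$\sup_t\Psib^g(t)=\max_{t\le r}\Psib(t)<c$. Further,
$\|\Psi^g_\lambda-\Psi^g_1\|_\infty\le\|g\|_\infty\|K_\lambda-K\|_1\to0$ as
$\lambda\to1$. Therefore $\sup_{\lambda\ge\lambda_0}\sup_t\Psi^g_\lambda(t)<c$ for
some $\lambda_0<1$, and Lemma~\ref{Fluid}~(i) applies.
\end{proof}

Suppose that for each \emph{type} $j\in\{0,j_0,j_0+1,\dots\}$ we are given a length
$L_j\in\N$, a law $Q_j$ on $\R^{L_j}$ and a weight $w_j>0$, where $L_0=1$,
$\sum_jw_j=1$ and
\begin{equation}
\label{Weights}
  \sum_{j\ge j_0}w_jL_j\le\tfrac12,\qquad \sum_{j\ge j_0}w_jL_j^6<\infty .
\end{equation}
Let $\omega_t=(J_t,B_t,B_t')$, $t\in\Z$, be i.i.d., where $P(J_t=j)=w_j$, the vector
$B_t$ has law $Q_j$ given $J_t=j$, and $B'_t$ is independent of both with law $Q_0$.
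The site $t$ \emph{covers} the sites $t+1,\dots,t+L_{J_t}-1$. As in a type II counter,
a site is \emph{free} if no site covers it. For each free $t$ set
$$
  (X_t,\dots,X_{t+L_{J_t}-1})=B_t,
$$
and call this a \emph{block} of type $J_t$. These blocks are disjoint. At every
remaining position set $X_t=B'_t$ and regard it as a block of type $0$. Given $(J_t)$,
the blocks are independent with the laws $Q_j$, and $X_t$ is a function of
$(\omega_s)_{s\le t}$. A fixed position lies in a block of type $j\ge j_0$ with
probability at most $w_jL_j$.

The \emph{fresh process at $t$} is the process on $[t,\infty)$ obtained by ignoring
all sites before $t$. It depends only on $(\omega_s)_{s\ge t}$, and it agrees with $X$
on $[t,\infty)$ if $t$ is free. Let $\tau_q$ be the first free site in $[q,\infty)$.

\begin{lemma}
\label{Blocks}
Let $\epsilon_t=X_t+Z_t$, where $(Z_t)$ is i.i.d., possibly zero, and independent of
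$(\omega_t)$. Put $\kappa(s)=\sum_{j\ge j_0}w_j(L_j-s)^+$.
\begin{itemize}
\item[(i)] Each site is free with probability at least $1/2$, and $\tau_q<\infty$ a.s.
The sequence $(\epsilon_t)$ is strictly stationary with $\alpha(k)\le4\kappa(k/2)$.
\item[(ii)] There is a random variable $\Lambda\ge1$ with $E\Lambda^2<\infty$ such that
for all $s>0$ and every bounded stopping time $M$ of $(\epsilon_t)_{t\ge1}$
$$
  \sum_{q\ge1}P(M\ge q,\ \tau_q>q+s)\le E\Lambda^2+E(M)\,E(\Lambda;\Lambda>s).
$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) Stationarity is clear. For $s\in\N$, the probability that some site $\le t$ covers
$t+s$ is at most $\kappa(s)$, and $\kappa(1)\le1/2$. By the ergodic theorem there are
infinitely many free sites in both directions. Let $s=\lceil k/2\rceil$. Outside an
event of probability at most $2\kappa(k/2)$, no site $\le0$ covers $s$ and no site $<s$
covers $k$. Then $X$ and the fresh process at $1$ have the same free sites in
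$[s,\infty)$, and all their blocks which meet $[k,\infty)$ start in $[s,\infty)$. So they
agree on $[k,\infty)$. The fresh process at $1$ and $(Z_t)_{t\ge1}$ are jointly
independent of $(\epsilon_t)_{t\le0}$, which gives the bound on $\alpha(k)$.

(ii) Let $\Lambda_t$ be the distance from $t$ to the next free site of the fresh process
at $t$, and $\Lambda=\Lambda_0$. If $\Lambda>n$, then $\sum_{i=0}^{n-1}(L_{J_i}-1)\ge n$.
By (\ref{Weights}) the summands have mean at most $1/2$ and a finite sixth moment. Hence
$P(\Lambda>n)=O(n^{-3})$ and $E\Lambda^2<\infty$.

If $\tau_q>q+s$, the last free site $t<q$ satisfies $\Lambda_t>s$ and $q<t+\Lambda_t$.
Consequently
$$
  \#\{1\le q\le M:\tau_q>q+s\}\le\sum_{t\le0}\Lambda_t\eins(\Lambda_t>|t|)
  +\sum_{t\ge1}\eins(M\ge t)\Lambda_t\eins(\Lambda_t>s).
$$
Take expectations and note that $\{M\ge t\}$ is independent of $\Lambda_t$.
\end{proof}

We come to the main result.

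\begin{theorem}
\label{Main}
Let $K\in\calK_u$, $c>0$, $p\in\N$ and $1/2<b<1$. There is an error process in $\calE$
such that any $p$ of its terms are independent and standard normal,
$\alpha(k)=O(\exp(-k^a))$ for every $a<b$, and the following holds as $h\to\infty$.
\begin{itemize}
\item[(i)] $\pi_h^*\le\exp(-(1-o(1))h^b)$.
\item[(ii)] If a procedure satisfies $\pi(M_h)\le\exp(-(1-o(1))h^b)$, in particular if it
is safe, then
\begin{equation}
\label{Bound}
  P_q(M_h\le q+rh)\to0\qquad\text{for every pattern, every $q\in\N$ and $0<r<\rhol$.}
\end{equation}
\item[(iii)] If a procedure satisfies $E_0M_h\ge\exp((1-o(1))h^b)$, then for every
pattern and $0<r<\rhol$
$$
  \inf_qP_q(M_h\le q+rh\mid M_h\ge q)\to0,
$$
where $q$ ranges over all change-points with $P_0(M_h\ge q)>0$.
\end{itemize}
\end{theorem}

\begin{remark}
The errors depend on $K$ and $c$, but not on $h$, $q$ or the pattern. The procedure may
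be tailored to the pattern and to the errors. By (i), the chart itself meets the run
length constraint of (iii). Under that constraint, (iii) shows that the worst-case
expected delays of Pollak and of Lorden, divided by $h$, have lower limit at least $\rhol$.
\end{remark}

\begin{proof}
\emph{Step 1: the errors.} We may assume $p\ge4$. Let $\gamma=N(0,1/2)$. Call a law on
$\R^n$ \emph{white} if it is invariant under $x\mapsto-x$ and any $p$ or fewer coordinates
are independent with law $\gamma$. Products, marginals and mixtures of white laws are
white. Put $Q_0=\gamma$ and
$$
  w_j=\exp(-j^b/2),\qquad D_j=\lceil n_j\log^3j\rceil,\qquad L_j=n_j+D_j\qquad(j\ge j_0).
$$
Then (\ref{Weights}) holds for large $j_0$. Cut $\{1,\dots,n_j\}$ into consecutive cells
of length $\lceil\sqrt j\rceil$, the last one possibly shorter. Let $V_j$ be the set of
vectors which are constant on each cell, with values in $j^{-1}\Z\cap[-\log j,\log j]$.
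Then $\log|V_j|=O(\sqrt j\log^2j)$.

We define white laws $Q_j$ recursively. Suppose this is done for all types below $j$.
Let $W^{(j)}$ consist of the first $n_j$ values of a fresh process in which every site $t$
of type $\ge j$ is given type $0$ and the block $B'_t$ instead. Its law is white. Define
the symmetric subprobability measure
$$
  F_j(\cdot)=\frac1{|V_j|}\sum_{v\in V_j}P(v+W^{(j)}\in\cdot\cap A_j).
$$
The density of $N(y,1/2)$ with respect to $\gamma$ is $\exp(2xy-y^2)\le\exp(x^2)$. Hence,
for $S\subset\{1,\dots,n_j\}$ with $|S|\le p$, the $S$-marginal of $F_j$ has an even
density $f_S$ with respect to $\gamma^S$, and $0\le f_S\le\exp(p\log^2j)$. Here
$f_\emptyset$ is the total mass of $F_j$. Put
$$
  \chi_j(x)=\sum_{|S|\le p}\ \sum_{T\subset S}(-1)^{|S\setminus T|}f_T(x_T).
$$
The inner sum vanishes when one variable $x_i$, $i\in S$, is integrated against $\gamma$.
So for $|U|\le p$, integrating out the variables outside $U$ leaves only the terms with
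$S\subset U$, and these add up to $f_U$ by M\"obius inversion. Thus $\chi_j\gamma^{n_j}$
and $F_j$ have the same marginals of all orders $0,\dots,p$. Moreover
$$
  w_j|\chi_j|\le w_j(2n_j+2)^p\exp(p\log^2j)\le1/4
$$
if $j_0$ is large, a requirement which does not involve the earlier steps of the
recursion. Therefore
\begin{equation}
\label{Core}
  C_j=w_jF_j+(1-w_j\chi_j)\gamma^{n_j}
\end{equation}
is a white probability measure, and so is $Q_j=C_j\otimes\gamma^{D_j}$.

The first $n_j$ values of a block of type $j$ form its \emph{core}, the other $D_j$ its
\emph{buffer}. We realize (\ref{Core}) as a mixture, record the choice in $\omega_t$, and
call the core \emph{marked} if it comes from the first term. This has probability at most
$w_j$. A marked core has a symmetric law on $A_j$. An unmarked core has a symmetric law
whose density with respect to $\gamma^{n_j}$ is at most $(5/4)/(3/4)<2$.

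Finally let $\epsilon_t=X_t+Z_t$ with $Z_t$ i.i.d.\ of law $\gamma$. Any $p$ of these
errors are independent and standard normal. Since $L_j\sim j\log^4j$,
Lemma~\ref{Blocks}~(i) gives the stated mixing rate.

\emph{Step 2: proof of (i).} Let $h$ be large and $n\in\N$. The probability that a block
of type $j>h$ with a marked core meets $[1,n]$ is at most
\begin{equation}
\label{Big}
  n\sum_{j>h}L_jw_j^2\le n\exp(-(1-o(1))h^b).
\end{equation}
Condition on all types and marks, and suppose that there is no such block. Fix $t\le n$
and put $k_i=K_h(t-i)\eins(1\le i\le t)$. Then $\sum k_i\le1$ and $\sum k_i^2\le K(0)/h$.

Let $\xi$ be the contribution to $\sum k_iX_i$ of a marked core of type $j$ which meets
$[1,t]$. As $j\le h$, the definition of $A_j$ gives
\begin{equation}
\label{Xi1}
  |\xi|\le\min\{c-1/\log h,\ K(0)h^{-1}n_j\log j\}.
\end{equation}
With at most one exception, the blocks meeting $[1,t]$ are \emph{finished}, that is, they
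end at or before $t$. If the block of our core is finished, every weight on its buffer is
at least as large as every weight on the core. In that case
\begin{equation}
\label{Xi2}
  |\xi|\le\frac{n_j\log j}{D_j}\sum_{i\in\text{buffer}}k_i
  \le\frac1{\log^2j}\sum_{i\in\text{buffer}}k_i .
\end{equation}
Let $\theta=(1-b)/2$. By (\ref{Xi1}) and (\ref{Xi2}), the marked cores of types
$j>h^\theta$ together contribute in absolute value at most
$$
  c-\frac1{\log h}+\frac1{(\theta\log h)^2}\le c-\frac1{2\log h}.
$$

The remaining part $\Delta$ of $\widehat m_{th}$ is a sum of conditionally independent
symmetric terms. By (\ref{Xi1}) and (\ref{Xi2}), the marked cores of types $j\le h^\theta$
have deterministic bounds whose sum is at most $1+c$ and whose maximum is
$O(h^{\theta-1}\log^2h)$. The sum of the squared bounds is therefore
$O(h^{\theta-1}\log^2h)$. If $\xi$ is the contribution of an unmarked core and $\sigma^2$
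is the sum of its squared weights, then for real $z$
$$
  Ee^{z\xi}=1+E(\cosh z\xi-1)\le1+2(e^{z^2\sigma^2/4}-1)\le e^{z^2\sigma^2/2}.
$$
All other terms are Gaussian. With Hoeffding's lemma we obtain
$Ee^{z\Delta}\le\exp(Cz^2h^{\theta-1}\log^2h)$, and hence
$$
  P\bigl(|\Delta|>1/(2\log h)\bigr)\le2\exp(-C'h^{1-\theta}/\log^4h),
$$
where $C,C'>0$ do not depend on $t$ or on the conditioning. Sum over $t\le n$ and add
(\ref{Big}). Since $1-\theta>b$, this gives $\pi(N_h)\le\exp(-(1-o(1))h^b)$, and (i) follows.

\emph{Step 3: a change of measure.} Fix a pattern and $0<r<\rhol$. Take $g$, $\lambda_0$,
$\eta$ from Lemma~\ref{Fit}, and fix $\zeta\in(\lambda_0^b,1)$. We claim that for large $h$,
uniformly in $q$ and in the stopping time $M$,
\begin{equation}
\label{Master}
\begin{split}
  P_q(q\le M\le q+rh)\le{}& e^{\zeta h^b}P_0(q\le M\le q+rh)+o(1)P_0(M\ge q)\\
  &+P_0(M\ge q,\ \tau_q>q+\sqrt h).
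\end{split}
\end{equation}
On the left we may replace $m_0$ by $g$. The event $\{M\ge q\}$ is the same with and
without the change. Put $j=\lceil\lambda_0h\rceil$, so that $n_j>rh+1$ for large $h$.

Fix an integer $0\le s\le\sqrt h$. The event $H_s=\{M\ge q,\ \tau_q=q+s\}$ is determined by
$(\omega_t)_{t<q+s}$ and $(Z_t)_{t<q}$. Condition on these variables and suppose that $H_s$
occurs. Then
$$
  W=(X_{q+s},\dots,X_{q+s+n_j-1}),\qquad Z=(Z_q,\dots,Z_{q+s+n_j-1})
$$
are independent, $W$ is distributed as the beginning of a fresh process, and $Z$ has law
$\gamma^{s+n_j}$. Let $u=(g(i/h))_{0\le i<s+n_j}$, and write $(0,x)$ for the vector $x$
preceded by $s$ zeros. There is a measurable function $\phi$ such that the indicator of
$\{M\le q+rh\}$ equals $\phi((0,W)+Z)$ without the change and $\phi((0,W)+Z+u)$ with it.

Define $v\in V_j$ by taking on each cell the minimum of $(u_{s+i-1})_{1\le i\le n_j}$ and
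rounding it down to a multiple of $1/j$. Put $d=u-(0,v)$. The first $s$ coordinates and the
$O(1)$ cells containing a break point of $g$ contribute $O(\sqrt h)$ to $|d|^2$. Of the other
coordinates, $O(h)$ are of order $O(h^{-1/2})$ and the rest vanish. Hence $|d|^2=O(\sqrt h)$.
We need three facts, all uniform in $s$.

(a) With probability $1-o(1)$ we have $W=W^{(j)}$ and $v+W^{(j)}\in A_j$, if $W^{(j)}$ is
built from the same sites as $W$. Indeed, $P(W\ne W^{(j)})\le n_j\sum_{i\ge j}w_i\to0$. The
coordinates of $W^{(j)}$ have law $\gamma$, so with probability $1-o(1)$ they are all at most
$\frac12\log j$ in absolute value. Since $p\ge4$, each partial sum of $W^{(j)}$ has fourth
moment at most $n_j^2$. So all partial sums are at most $j^{7/8}$ in absolute value, except
with probability $n_j^3j^{-7/2}\to0$. Because $0\le v_i\le u_{s+i-1}$, Lemma~\ref{Fit} and
Lemma~\ref{Fluid}~(ii) then bound the sums in (\ref{DefA}) for $x=v+W^{(j)}$ by
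$c-\eta+2K(0)j^{-1/8}\le c-\delta_j$.

(b) For every measurable $0\le\psi\le1$ we have $E\psi(Z+d)\le e^{\sqrt h\log h}E\psi(Z)+o(1)$,
uniformly in $\psi$. Indeed, the log-likelihood ratio of the two laws, evaluated at $Z+d$, is
normal with mean $|d|^2$ and variance $2|d|^2$. It exceeds $\sqrt h\log h$ with probability $o(1)$.

(c) The law of $W$ dominates the measure $w_j^2|V_j|^{-1}P(v+W^{(j)}\in\cdot\cap A_j)$. Indeed,
a fresh process begins with a block of type $j$ with probability $w_j$, and $C_j\ge w_jF_j$.

Let $\Gamma=\{v+W^{(j)}\in A_j\}$. Using (a), (b) and (c) in this order, we get
\begin{align*}
  E\phi((0,W)+Z+u)
  &\le E\bigl[\phi((0,v+W^{(j)})+Z+d);\Gamma\bigr]+o(1)\\
  &\le e^{\sqrt h\log h}E\bigl[\phi((0,v+W^{(j)})+Z);\Gamma\bigr]+o(1)\\
  &\le e^{\sqrt h\log h}|V_j|e^{j^b}E\phi((0,W)+Z)+o(1).
\end{align*}
Since $b>1/2$, the last factor in front of the expectation is at most $e^{\zeta h^b}$ for large
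$h$. Integrating over $H_s$ and summing over $s$ proves (\ref{Master}).

\emph{Step 4: proof of (ii) and (iii).} For fixed $q$, add $P_q(M_h<q)=P_0(M_h<q)$ to
(\ref{Master}). This gives
$$
  P_q(M_h\le q+rh)\le e^{\zeta h^b}(q+rh)\pi(M_h)+o(1)+P(\tau_q>q+\sqrt h),
$$
which tends to $0$ because $\zeta<1$. For (iii), denote the infimum by $I_h$. Sum
(\ref{Master}) over $q\le n$ and apply Lemma~\ref{Blocks}~(ii) to $M_h\wedge n$. Uniformly in $n$,
$$
  I_h\,E_0(M_h\wedge n)\le e^{\zeta h^b}(rh+1)+E\Lambda^2+o(1)\,E_0(M_h\wedge n).
$$
Divide by $E_0(M_h\wedge n)$, let $n\to\infty$, and then let $h\to\infty$.
\end{proof}

The errors just constructed mix more slowly than geometrically. This is not the reason for
the bound: if we give up their Gaussian marginals and their tuplewise independence, any
mixing rate is possible.

\begin{theorem}
\label{Fast}
Let $K\in\calK_u$, $c>0$, and let $(\bar\alpha_k)_{k\in\N}$ be any sequence of positive numbers.
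There is an error process in $\calE$ with $\alpha(k)\le\bar\alpha_k$ for all $k$ such that every
safe procedure satisfies (\ref{Bound}).
\end{theorem}

\begin{proof}
We may assume $\bar\alpha_k\le e^{-k}$. Choose integers $D_j$ so large that
$$
  n_j\log j\le cD_j/4,\qquad c\int_{D_j/j^2}^\infty K(s)\,ds\le\delta_j .
$$
Let $Q_0$ be uniform on $[-c/4,c/4]$. A block of type $j$ has length $L_j=n_j+2D_j$ and consists
of three independent parts: a front buffer, a core which is uniformly distributed on $A_j$, and a
rear buffer. Each buffer consists of $D_j$ independent variables, uniform on
$[-\delta_j/2,\delta_j/2]$. Choosing each $w_j$ small enough in terms of the preceding ones, we
can ensure (\ref{Weights}) and
$$
  4\kappa(k/2)\le\bar\alpha_k\quad(k\in\N),\qquad
  w_j\le e^{-j^2},\quad\sum_{i>j}w_iL_i\le w_j^2\quad(j\ge j_0).
$$
Put $\epsilon_t=X_t$. This process is symmetric, has the required mixing rate by
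Lemma~\ref{Blocks}, and satisfies $Ee^{|\epsilon_1|}\le e^{c/4}+\sum_{j\ge j_0}jw_jL_j<\infty$.

Let $h$ be large. We show that in control $|\widehat m_{th}|\le c$ whenever all blocks meeting
$[1,t]$ have type at most $h$. Outside the cores, $|X_i|\le c/4$. As in (\ref{Xi2}), the core of a
finished block contributes at most $c/4$ times the weight of its rear buffer. So a finished block
contributes at most $c/2$ times its weight, and $|\widehat m_{th}|\le c/2$ unless there is an
unfinished block whose core meets $[1,t]$. Suppose there is one, of type $j$. If $j\le\sqrt h$, then
$|\widehat m_{th}|\le c/2+K(0)h^{-1}n_j\log j\le c$. If $\sqrt h<j\le h$, its core contributes at most
$c-\delta_j$ and its buffers at most $\delta_j/2$. The earlier blocks are at distance more than $D_j$
from $t$, so they contribute at most $(c/2)\int_{D_j/h}^\infty K\le\delta_j/2$. The total is again at
most $c$. From now on let $j=\lfloor h\rfloor$. We have shown that
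\begin{equation}
\label{FastRate}
  \pi_h^*\le\sum_{i>j}w_iL_i\le w_j^2 .
\end{equation}

Fix a pattern, $q$ and $0<r<\rhol$. Put $n=q+\lfloor rh\rfloor$, which is less than $n_j$ for large
$h$, and let $Y=(Y_1,\dots,Y_n)$ and
$$
  G=\{y\in\R^n:\{y\}\times[-\delta_j,\delta_j]^{n_j-n}\subset A_j\}.
$$
Let $H$ be the event that all blocks meeting $[1,n]$ have type at most $\sqrt j$. Then
$P(H)\ge1-nw^2_{\lfloor\sqrt j\rfloor}\to1$, and on $H$ we have $\max_{i\le n}|X_i|\le\frac12\log j$.
By Lemma~\ref{Fit}, Lemma~\ref{Fluid}~(ii) and the ergodic theorem, $P_q(Y\in G)\to1$.

Since $A_i$ has volume at least $c^{n_i}$, every marginal of a core of type $i$ has a Lebesgue density
bounded by $(2c^{-1}\log i)^{n_i}$. On $H$ the cores meeting $[1,n]$ have total length $O(h)$, and
every other coordinate has a density bounded by $\log j$. Hence the measure $P_q(Y\in\cdot\,,H)$ has a
density bounded by $\exp(O(h\log\log h))$.

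On the other hand, with probability at least $w_j/2$ the site $1-D_j$ is free and of type $j$, and then
its core occupies $1,\dots,n_j$. So on $G$ the law of $Y$ under $P_0$ dominates Lebesgue measure times
$$
  \tfrac12w_j(2\delta_j)^{n_j-n}(2\log j)^{-n_j}\ge w_j\exp(-O(h\log^2h)).
$$
Combining these bounds, we obtain
$$
  P_q(M_h\le n)\le w_j^{-1}\exp(O(h\log^2h))\,P_0(M_h\le n)+o(1).
$$
For a safe procedure, (\ref{FastRate}) gives $P_0(M_h\le n)=O(hw_j^2)$. As $w_j\le e^{-j^2}$, the right
side tends to $0$.
\end{proof}

It remains to see that $\rhol$ cannot be replaced by a larger number.

\begin{theorem}
\label{Sharp}
Let $K\in\calK_u$, $c>0$, $q\in\N$, and let $m_0$ be a regular pattern.
\begin{itemize}
\item[(i)] For each $r>\rhol$ there is $\lambda\ge1$ such that, for every error process in $\calE$, the
procedure $\min\{N_h,N_{\lambda h}\}$ is safe and a.s.\ has normed delay at most $r$ for all large $h$.
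Consequently
$$
  \rhol=\inf\left\{r>0:
  \begin{array}{l}\text{for every error process in $\calE$, some safe}\\
  \text{procedure satisfies $P_q(M_h\le q+rh)\to1$}\end{array}\right\}.
$$
\item[(ii)] The normed delay of $\overline N_h=\min\{N_l:l\in\N,\ l\ge h\}$, which does not use the
pattern, converges a.s.\ to $\rhol$ for every error process in $\calE$. For the errors of
Theorem~\ref{Main}, $\pi(\overline N_h)\le\exp(-(1-o(1))h^b)$.
\end{itemize}
\end{theorem}

\begin{proof}
For every $\lambda\ge1$ the false-alarm rate of $\min\{N_h,N_{\lambda h}\}$ is at most $2\pi_h^*$. If
$r>\rhol$, regularity provides $t<r$ and $\lambda\ge1$ with $\Psi_\lambda(t)>c$. By
Lemma~\ref{Fluid}~(iii), a.s.\ $N_{\lambda h}\le q+th$ for large $h$. Together with (\ref{Bound}) this
proves (i). The same argument applies to the bandwidth $\lceil\lambda h\rceil$. For $r<\rhol$ we have
$\max_{t\le r}\Psib(t)<c$, so a.s.\ $\overline N_h>q+rh$ for large $h$, again by Lemma~\ref{Fluid}~(iii).
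Finally, $\pi(\overline N_h)\le\sum_{l\ge h}\pi(N_l)$, and Theorem~\ref{Main}~(i) applies.
\end{proof}

\section{Unimprovable kernels}
\label{Kernels}

We now ask when the chart itself attains the bound. Write $K^+=2K\eins_{[0,\infty)}$ and
$K^+_\lambda(s)=K^+(s/\lambda)/\lambda$. The probability density $K^+$ is \emph{self-decomposable} if
for every $\lambda>1$ there is a probability measure $\mu$ with $K^+_\lambda=\mu*K^+$; see Sato (1999,
Section 15).

\begin{definition}
The chart is \emph{unimprovable} if there is an error process in $\calE$ for which every safe procedure
satisfies $P_q(M_h\le q+rh)\to0$ for every pattern, every $q\in\N$ and $0<r<\rho_0$.
\end{definition}

\begin{theorem}
\label{SD}
For $K\in\calK_u$ and $c>0$ the following are equivalent.
\begin{itemize}
\item[(i)] $K^+$ is self-decomposable.
\item[(ii)] $\rhol=\rho_0$ for every pattern.
\item[(iii)] The chart is unimprovable.
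\end{itemize}
If these conditions fail, there are $\lambda>1$ and $T<\infty$ with the following property. For every
$R>T$ there is a Lipschitz pattern with $m_0(0)=0$ and $R\le\rho_0<\infty$ such that, for every error
process in $\calE$ and every $q$, the safe procedure $\min\{N_h,N_{\lambda h}\}$ a.s.\ has normed delay
at most $T$ for all large $h$.
\end{theorem}

\begin{remark}
The improved procedure never stops later than the chart. Thus the largest factor, over all patterns, by
which $\rho_0$ can be reduced throughout $\calE$ is either $1$ or infinite.
\end{remark}

\begin{proof}
Assume (i) and let $K^+_\lambda=\mu*K^+$. Since $0$ lies in the support of $K^+$, the measure $\mu$ is
concentrated on $[0,\infty)$. Hence
$$
  \Psi_\lambda(t)=\int_{[0,t]}\Psi_1(t-s)\,\mu(ds)\le\max_{s\le t}\Psi_1(s),
$$
which gives (ii). By Theorem~\ref{Main}, (ii) implies (iii). The last assertion of the theorem excludes
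(iii), so it remains to derive it from the failure of (i).

Choose $\lambda>1$ such that $K^+_\lambda\ne\mu*K^+$ for every probability measure $\mu$. We claim that
there are $T>0$ and a non-negative $f\in C_c^\infty(0,T)$ with
\begin{equation}
\label{Separate}
  \int f(x)\,[K^+(x-s)-K^+_\lambda(x)]\,dx<0\qquad\text{for all $s\in[0,T]$}.
\end{equation}
Suppose not, and fix $T$. As $f\ge0$ varies, the left sides form a convex cone in $C[0,T]$ which is
disjoint from the open convex cone of strictly negative functions. By the theorems of Hahn--Banach and
Riesz, some probability measure $\mu_T$ on $[0,T]$ gives all of them a non-negative integral. This means
that $\mu_T*K^+\ge K^+_\lambda$ a.e.\ on $(0,T)$. Both sides are probability densities on $[0,\infty)$, so
$$
  \|\mu_T*K^+-K^+_\lambda\|_1\le2\int_T^\infty K^+_\lambda,\qquad
  \mu_T([0,a])\ge\int_0^aK^+_\lambda\quad(a\le T).
$$
Thus the $\mu_T$ are tight, and a weak limit point $\mu$ as $T\to\infty$ satisfies $\mu*K^+=K^+_\lambda$.
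This contradiction proves the claim.

Put $g(s)=af(T-s)$ with $a>0$. Then (\ref{Separate}) says that $\Psi^g_1(t)<\Psi^g_\lambda(T)$ for
$t\in[0,T]$, and unimodality gives $\Psi^g_1(t)\le\Psi^g_1(T)$ for $t>T$. We can therefore choose $a$ with
$\sup_t\Psi^g_1(t)<c<\Psi^g_\lambda(T)$. For $R>T$ the pattern $m_0(s)=g(s)+(s-R)^+$ has
$R\le\rho_0<\infty$ and $\Psi_\lambda(T)>c$. Now apply Lemma~\ref{Fluid}~(iii).
\end{proof}

For log-concave kernels the gain is bounded if it is measured by the size of the pattern rather than by
the delay. It is never worth more than doubling the signal.

\begin{theorem}
\label{Two}
If $K\in\calK_u$ is log-concave, then $\rho_0(2m_0)\le\rhol(m_0)\le\rho_0(m_0)$ for every pattern. No
constant smaller than $2$ has this property for all log-concave $K\in\calK_u$.
\end{theorem}

\begin{proof}
Let $F$ be the distribution function of $K^+$ and $s\ge0$. Log-concavity gives
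$K^+(0)K^+(s+x)\le K^+(s)K^+(x)$ for $x\ge0$. Integration over $x$ yields $K^+(0)(1-F(s))\le K^+(s)$. As
$K^+_\lambda$ is non-increasing on $[0,\infty)$,
$$
  K^+_\lambda(s)=K^+_\lambda(s)(1-F(s))+K^+_\lambda(s)F(s)
  \le\lambda^{-1}K^+(s)+(K^+_\lambda*K^+)(s).
$$
Hence $\Psi_\lambda(t)\le2\max_{s\le t}\Psi_1(s)$ for $\lambda\ge1$, which proves the inequality.

For sharpness let $K$ be constant on $[0,1]$, linear on $[1,1+\eta]$ and zero beyond, and put
$\lambda=1+3\eta$. Let $m_0$ consist of two bumps, supported in $[0,\eta]$ and $[1+2\eta,\lambda]$, each
with integral $c\lambda/(2K(0))$. Then $\Psi_\lambda(\lambda)=c$, so $\rhol(m_0)\le\lambda$. A window of
length $1+\eta$ never sees both bumps, so $\Psi_1\le c\lambda/2$. Thus $\rho_0(am_0)=\infty$ for
$a<2/\lambda$, and $\eta>0$ is arbitrary.
\end{proof}

Finally we consider increasing patterns. For these, every unimodal kernel turns out to be the optimal one
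for suitable errors.

\begin{theorem}
\label{Unique}
Let $K\in\calK_u$ and $c>0$, and let the errors be those of Theorem~\ref{Main} or Theorem~\ref{Fast}. Let
$m_0$ be a pattern with $\rho_0<\infty$ which is strictly increasing on $[0,T]$ for some $T>\rho_0$.
\begin{itemize}
\item[(i)] We have $\rhol=\rho_0$, and the normed delay of the chart converges a.s.\ to this value. So
the chart is first-order optimal among all safe procedures.
\item[(ii)] Let the chart $(\widetilde N_h)$ with kernel $\widetilde K\in\calK$ and threshold
$\widetilde c>0$ be safe, and define $\widetilde\rho_0$ from $\widetilde K$ and $\widetilde c$ as $\rho_0$
is defined from $K$ and $c$. Then $\widetilde\rho_0\ge\rho_0$, and equality implies
$\widetilde K/\widetilde c=K/c$ on $[0,\rho_0]$.
\end{itemize}
\end{theorem}

\begin{remark}
The competing kernel need not be unimodal, and a constant factor in its bandwidth can be absorbed into
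$\widetilde K$. For the errors of Theorem~\ref{Main} it suffices in (ii) that
$\pi(\widetilde N_h)\le\exp(-(1-o(1))h^b)$, since the proof uses only (\ref{Bound}).
\end{remark}

\begin{proof}
Put $m_0=0$ on the negative half-line. Then $\Psi_\lambda(t)=\int_0^\infty K(x)m_0(t-\lambda x)\,dx$. For
$0<t\le T$ this is strictly increasing in $t$ and strictly decreasing in $\lambda$, because $K>0$ near $0$.
With Lemma~\ref{Fluid}~(iii) and (\ref{Bound}) we obtain (i). We also see that $(1,\rho_0)$ is the only
maximizer of $\Psi_\lambda(s)$ over $[1,\infty)\times[0,\rho_0]$, with value $c$.

Write $\widetilde\Psi^g(t)=\int_0^t\widetilde K(t-s)g(s)\,ds$. For every pattern $g$ and $t>0$,
\begin{equation}
\label{Dom}
  \widetilde\Psi^g(t)/\widetilde c\le\max_{s\le t}\Psib^g(s)/c .
\end{equation}
Otherwise some multiple of $g$ would make the left side larger than $1$ and the right side smaller than $1$.
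For that pattern $t<\rhol$, whereas $P_q(\widetilde N_h\le q+th)\to1$ by Lemma~\ref{Fluid}~(iii). This
contradicts (\ref{Bound}). Taking $g=m_0$ in (\ref{Dom}) gives $\widetilde\rho_0\ge\rho_0$.

Suppose that equality holds, so that $\widetilde\Psi^{m_0}(\rho_0)=\widetilde c$. Let
$f\in C_c^\infty(0,\rho_0)$. For small $|z|$ the function $m_0+zf$ is a pattern. Let $(\lambda_z,s_z)$
maximize $\Psi_\lambda^{m_0+zf}(s)$ over $[1,\infty)\times[0,\rho_0]$. These maximizers stay in a compact set,
so by uniqueness they converge to $(1,\rho_0)$ as $z\to0$. From (\ref{Dom}) with $t=\rho_0$,
$$
  1+z\widetilde\Psi^f(\rho_0)/\widetilde c
  \le[\Psi_{\lambda_z}(s_z)+z\Psi^f_{\lambda_z}(s_z)]/c\le1+z\Psi^f_{\lambda_z}(s_z)/c .
$$
Letting $z\to0$ from both sides gives $\widetilde\Psi^f(\rho_0)/\widetilde c=\Psi^f_1(\rho_0)/c$. Since $f$ is
arbitrary and both kernels are continuous, $\widetilde K/\widetilde c=K/c$ on $[0,\rho_0]$.
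\end{proof}

\section{Examples}
\label{Examples}

The criterion of Theorem~\ref{SD} is easy to check for the usual kernels.

\begin{example}
The Laplace kernel $K(z)=e^{-|z|}/2$ gives the EWMA chart. The identity
$$
  \frac1{1+\lambda s}=\frac1{1+s}\Bigl(\frac1\lambda+\frac{1-1/\lambda}{1+\lambda s}\Bigr)
$$
between Laplace transforms shows that $K^+$ is self-decomposable. So there are $p$-wise independent standard
normal errors for which no safe procedure has a normed delay below the value $\rho_0$ of the EWMA chart, for
any pattern. The same holds for the Cauchy kernel, because the half-Cauchy law is self-decomposable
(Di\'edhiou, 1998).
\end{example}

\begin{example}
A self-decomposable law is infinitely divisible. An infinitely divisible law with non-zero L\'evy measure gives
mass at least $\exp(-Cx\log x)$ to $\{|s|>x\}$ for some $C$ and all large $x$ (Sato, 1999, Prop.~15.5 and
Th.~26.1). A density on the half-line is neither normal nor degenerate, so this applies to any self-decomposable
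$K^+$. Hence the Gaussian kernel and all compactly supported kernels in $\calK_u$, such as the Epanechnikov and
triangular kernels, fail the criterion. For each of them a second, larger bandwidth is a safe improvement under
every error process in $\calE$.
\end{example}

\begin{example}
A window with a flat top can nevertheless be unimprovable. Dickman's function is the continuous solution of
$$
  \varrho(x)=1\quad(0\le x\le1),\qquad x\varrho'(x)=-\varrho(x-1)\quad(x>1).
$$
It is positive, non-increasing and Lipschitz. Normalized to a probability density, it has the Laplace transform
$\exp(-\int_0^1(1-e^{-sx})x^{-1}dx)$; see Tenenbaum (1995, Ch.~III.5). Dilation by $\lambda>1$ multiplies this
transform by $\exp(-\int_1^\lambda(1-e^{-sx})x^{-1}dx)$, the transform of a compound Poisson law. So the chart
with $K(z)$ proportional to $\varrho(|z|)$ is unimprovable.
\end{example}

\begin{example}
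Time reversal assigns triangular weights to the linear drift $m_0(t)=at\eins_{[0,T]}(t)$ and exponential weights
to the drift $m_0(t)=e^{at}\eins_{[0,T]}(t)$, where $a>0$ (Steland, 2005, Section 4). Suitable $p$-wise
independent standard normal errors interchange these two recommendations.

For the linear drift take the Laplace kernel. Assume that the solution $\rho_0$ of
$a(\rho_0-1+e^{-\rho_0})=2c$ is less than $T$. Under the corresponding errors of Theorem~\ref{Main}, the EWMA
chart is first-order optimal among all safe procedures. By Theorem~\ref{Unique}, every safe triangular chart has a
strictly larger asymptotic normed delay, whatever its width and threshold. For the exponential drift take a
triangular kernel, again with $\rho_0<T$. Under the errors belonging to that kernel the triangular chart is optimal,
and every safe EWMA chart is strictly slower.
\end{example}

\section*{References}

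{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Alon, N., Goldreich, O. and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence.
\emph{Inform. Process. Lett.} 88, 107--110.
\item Bradley, R.C. and Pruss, A.R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the
central limit theorem. \emph{Stochastic Process. Appl.} 119, 3300--3318.
\item Brodsky, B.E. and Darkhovsky, B.S. (1993). \emph{Nonparametric Methods in Change-Point Problems}. Kluwer.
\item Chen, H., Gupta, A., Sun, Y. and Shroff, N. (2024). Model-free change point detection for mixing processes.
arXiv:2312.09197.
\item Di\'edhiou, A. (1998). On the self-decomposability of the half-Cauchy distribution.
\emph{J. Math. Anal. Appl.} 220, 42--64.
\item Fagerstr\"om, D. (2005). Temporal scale spaces. \emph{Int. J. Comput. Vis.} 64, 97--106.
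\item Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails.
\emph{Stochastics} 23, 439--448.
\item Lai, T.L. (1998). Information bounds and quick detection of parameter changes in stochastic systems.
\emph{IEEE Trans. Inform. Theory} 44, 2917--2929.
\item Liang, Y., Tartakovsky, A.G. and Veeravalli, V.V. (2023). Quickest change detection with non-stationary
post-change observations. \emph{IEEE Trans. Inform. Theory} 69. arXiv:2110.01581.
\item Lindeberg, T. (1994). \emph{Scale-Space Theory in Computer Vision}. Kluwer.
\item Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42,
1897--1908.
\item Moustakides, G.V. (1986). Optimal stopping times for detecting changes in distributions.
\emph{Ann. Statist.} 14, 1379--1387.
\item Pergamenchtchikov, S. and Tartakovsky, A.G. (2018). Asymptotically optimal pointwise and minimax quickest
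change-point detection for dependent data. \emph{Stat. Inference Stoch. Process.} 21. arXiv:1510.02903.
\item Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} 13, 206--227.
\item Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\item Steinerberger, S. (2019). A forgotten theorem of Sch\"onberg on one-sided integral averages. arXiv:1901.04953.
\item Steland, A. (2005). Optimal sequential kernel detection for dependent processes.
\emph{J. Statist. Plann. Inference} 132, 131--147. Numbering as in arXiv:1001.1830.
\item Tenenbaum, G. (1995). \emph{Introduction to Analytic and Probabilistic Number Theory}. Cambridge University Press.
\item Unnikrishnan, J., Veeravalli, V.V. and Meyn, S. (2011). Minimax robust quickest change detection.
\emph{IEEE Trans. Inform. Theory} 57. arXiv:0911.2551.
\end{list}
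}

\end{document}
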